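# The Critical Overlap for Local Boosting in Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Hua, Mohanty, Rajaraman and Steurer reach optimal accuracy in the sparse symmetric two-community block model by running a constant number of rounds of belief propagation from the second nonbacktracking eigenvector. We ask how far their assumption on the initialization can be weakened.

It cannot be weakened to weak recovery. Whenever $d\lambda^2>1$ and $|\lambda|<1$, there is an estimator with constant overlap whose local statistics are those of independent fair coins, and no constant-radius postprocessing brings it close to optimal. The estimator uses a posterior sample, and we do not claim that it is efficient. In the other direction, any constant correlation with the eigenvector can be boosted to optimal accuracy.

So there is a critical overlap, strictly between zero and the optimal overlap, above which every estimator can be boosted locally. Near the Kesten–Stigum threshold, at fixed degree, it has the order of the square of the optimal overlap. As $d\lambda^2\to\infty$ with $|\lambda|$ bounded away from $1$, it is $(1+o(1))\sqrt{2(1-\lambda^2)/(\pi d\lambda^2)}$.

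## 1 Introduction

In the stochastic block model $\mathrm{SBM}(n,d,\lambda)$, the vertices receive independent uniform labels $\sigma^\star_v\in\{\pm1\}$, and each pair $uv$ becomes an edge of $G$ independently with probability $\frac dn(1+\lambda\sigma^\star_u\sigma^\star_v)$. An *estimator* is a labeling $x\in\{\pm1\}^n$ computed from $G$ and independent randomness. Its *overlap* is $\mathrm{ov}(x)=\frac1n|\sum_vx_v\sigma^\star_v|$. Constant overlap, or *weak recovery*, is possible exactly above the Kesten–Stigum threshold $d\lambda^2=1$. We assume throughout that $|\lambda|<1$ and $d\lambda^2>1$, and write $\mathrm{OPT}$ for the best asymptotic overlap.

Many algorithms for this model first find a rough labeling by a global method and then improve it by local updates [CRV15, MNS16, GMZZ17]. Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] made this plan both optimal and robust to adversarial edge corruptions. Their local stage is belief propagation (BP), and it requires an initialization with correlation close to $1$ with the second eigenvector of the nonbacktracking matrix. They suggest that a generic weak recovery algorithm might make errors that mislead BP. We prove that such errors can defeat every local algorithm, and we measure how much overlap rules them out.

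**Local boosting.** A *booster of radius $r$* maps $(G,x)$ to a vector $y\in[-1,1]^n$, subject to one condition: $y_u=y_v$ whenever the $x$-labeled radius-$r$ balls around $u$ and $v$ are isomorphic. The radius does not depend on $n$, but the table from balls to outputs may be chosen after an arbitrary computation on all of $(G,x)$.

This covers constantly many rounds of majority vote, BP or any other anonymous message passing, with global centering and normalization. Algorithms with local coins are covered by taking their expected output, since their overlap concentrates.

Call $x$ *locally random* if, for every $r$, the empirical law of its labeled radius-$r$ balls converges in probability to that of a $\mathrm{Poi}(d)$ Galton–Watson tree with independent fair signs.

**Theorem 1.1 (Weak recovery that cannot be boosted, proved in Section 5).** *There are $a,c>0$ and $\Delta<\mathrm{OPT}$, depending on $d,\lambda$, and a locally random estimator $x$ with $\mathrm{ov}(x)\ge a$ with high probability, such that every booster applied to $x$ has overlap at most $\Delta+o(1)$ with high probability. The same bound holds for rules of radius $c\log n$ whose table is fixed before $G$ is drawn.*

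Conversely, constant correlation with the eigenvector is always enough (Theorem 4.1). This leads to a threshold. Call $a$ *sufficient* if for every $\varepsilon>0$ a single booster takes every estimator of overlap at least $a$ to overlap at least $\mathrm{OPT}-\varepsilon$, both with high probability. Let $\mathrm{CRIT}$ be the infimum of the sufficient values.

**Theorem 1.2 (Main theorem, follows from Proposition 4.2 and Theorems 1.1, 6.1 and 7.1).** *We always have $0<\mathrm{CRIT}<\mathrm{OPT}$.*

*(a) For fixed $d>1$, as $d\lambda^2\downarrow1$,*
$$\mathrm{CRIT}=\Theta_d(d\lambda^2-1)=\Theta_d(\mathrm{OPT}^2).$$

*(b) As $d\lambda^2\to\infty$ with $|\lambda|$ bounded away from $1$,*
$$\mathrm{CRIT}=(1+o(1))\sqrt{\frac{2(1-\lambda^2)}{\pi d\lambda^2}}.$$

The transition in (b) is all-or-nothing. Above it, every estimator can be boosted to nearly $\mathrm{OPT}\ge1-1/(d\lambda^2)$. At any fixed fraction of it, some estimator cannot be improved by more than a factor $1+o(1)$.

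**Why does this matter for robustness?** Without corruptions, Theorem 1.1 can be avoided by hiding part of the graph from the weak estimator, as in [MNS16]. The authors of [HHMRS26] set this approach aside because an adversary might destroy the independence it needs. Corollary 6.2 confirms their concern for a random split of the edges, in the regime of (b). It gives a contrived but efficient and robust weak recovery algorithm for which splitting followed by any booster fails after $o(n)$ edits.

### 1.1 Related work

**Initializations with independent errors.** Local algorithms cannot recover the communities from the graph alone [KMS16]. Given independently corrupted labels, local BP is optimal however weak those labels are [MNS16, MX16, YP22]. Theorem 1.1 shows that this fails for general estimators. Robust boosting by other means, with error exponents that are optimal at large signal-to-noise ratio, appears in [LM22, DHLSS25]. We know of no earlier proof of either $\mathrm{CRIT}>0$ or $\mathrm{CRIT}<\mathrm{OPT}$.

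**Adversarial leaves.** Hopkins and Li [HL24] show that flipping a vanishing fraction of the leaves of a broadcast tree can hide its root. That adversary targets one root. Our labeling must defeat all the overlapping neighborhoods of a graph at once, and it is computed without the true labels.

**Factors of i.i.d.** Sly showed that the broadcast process above the threshold is not a factor of an i.i.d. process; see [Lyo17, Section 3] and [BSV15]. Theorem 4.1(b) is a relative of that obstruction. Our constructions go in the other direction and extract i.i.d. processes from the broadcast process. Obtaining independence from parities on a tree goes back to Ornstein and Weiss [OW87]. What we add is a large correlation with the posterior mean.

## 2 Technical overview

**What a booster can use.** The corrected Bethe Hessian of [HHMRS26] has a spectral gap, so a polynomial in a truncation of it approximates the projection onto the informative eigenvector. A booster can therefore extract that eigenvector from any vector correlated with it. The same polynomial shows that the squared correlation is determined by local statistics. Hence no local function of a locally random labeling is correlated with the eigenvector.

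**What an estimator can use.** Overlap is correlation with the posterior mean, which is not a multiple of the eigenvector. Their distance $\Delta$ is an upper bound on $\mathrm{CRIT}$. For lower bounds we need signs that correlate with the difference and are *exactly* independent in the local limit, since a booster amplifies any small leak of the eigenvector.

**Exact independence.** We bias each sign by a function of its surroundings that has mean zero given any one branch of the tree. In a finite set of vertices, an outermost one sees all the others in a single branch. So every product of signs has mean zero.

We use three such functions. A reweighted parity proves Theorem 1.1. At large signal-to-noise ratio we use a majority, and cancel the correlation between neighbors with a second broadcast process of the opposite sign. Near the threshold we use a third derivative that annihilates linear messages but detects the cubic term of BP.

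## 3 Preliminaries

Write $\kappa=d\lambda^2$, $\mu=1/(d\lambda)$ and $\alpha=1-1/\kappa$. Inner products and norms on $\mathbb R^n$ are normalized, so $\langle x,y\rangle=\frac1n\sum_vx_vy_v$. A random quantity $X_{n,s}$ is *negligible* if for every $\varepsilon>0$ and all large fixed $s$, $|X_{n,s}|\le\varepsilon$ with high probability as $n\to\infty$.

The ball $B_r(v)$ is the union of the paths of length at most $r$ from $v$. Its *type* is its isomorphism class as a rooted labeled graph. Let $\mathcal Y_r(x)$ be the set of $y\in[-1,1]^n$ that are constant on each $x$-labeled type of radius $r$.

Vertices and edges may carry i.i.d. *marks* from a finite set, independent of everything else. We treat marks as part of the graph or tree. They are used only in lower bounds, where showing them to the booster can only help it.

### 3.1 The broadcast tree

Let $T$ be a $\mathrm{Poi}(d)$ Galton–Watson tree with root $o$. Let $\sigma$ be the broadcast process on $T$: the root label is uniform, and each child agrees with its parent with probability $(1+\lambda)/2$. This labeled tree satisfies the mass-transport principle [AL07]. Define
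$$W_s=\mu^s\sum_{|u|=s}\sigma_u,\qquad M_t=\mathbb E[\sigma_o\mid T,(\sigma_u)_{|u|=t}].$$
These converge almost surely and in $L^4$ to limits $W$ and $M$ (for $W$, see [HHMRS26, Lemma 6.7]), and $\mathrm{OPT}=\mathbb E|M|$ [MNS16, YP22]. Put $h=\operatorname{artanh}M$.

A subscript $v$ denotes the same quantity with the root moved to $v$. A subscript $u\to v$ denotes it for the component of $u$ after deleting the edge $uv$. With $f(x)=\operatorname{artanh}(\lambda\tanh x)$,
$$W_{u\to v}=\mu\sum_{w\sim u,\,w\ne v}W_{w\to u},\qquad h_{u\to v}=\sum_{w\sim u,\,w\ne v}f(h_{w\to u}).\tag{1}$$
Summing over all neighbors gives $W_u$ and $h_u$.

From (1), $\mathbb E[MW]=\mathbb E[\sigma_oW]=1$ and $\mathbb EW^2=1/\alpha$. Therefore
$$\mathbb E(M-\alpha W)^2=\mathbb EM^2-\alpha,\qquad\mathbb E|\sigma_o-M|=1-\mathbb EM^2\le1/\kappa.\tag{2}$$

### 3.2 Results we use

On $G$, let $\sigma^{(s)}=\mu^sA^{(s)}\sigma^\star$, where $A^{(s)}$ counts nonbacktracking walks of length $s$, and let $w^{(s)}=\sigma^{(s)}/\|\sigma^{(s)}\|_2$. This vector is our stand-in for the second eigenvector, to which it lifts with negligible error [HHMRS26, Lemma 5.3]. Let $m^{(t)}_v$ be $M_t$ evaluated on $(B_t(v),\sigma^\star)$, or $0$ if that ball is not a tree.

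**Fact 3.1 (Local law [BLM15, Proposition 36], [HHMRS26, Fact 4.7 and Lemma 6.4]).** *Let $F$ depend on a labeled ball of fixed radius and be polynomially bounded in its size. Then the average of $F$ over the vertices of $G$, minus its expectation on $(T,\sigma)$, tends to $0$ in probability. For a small $c_0>0$, this also holds for functions $F_n$ of radius $r\le c_0\log n$ with $|F_n|\le C|B_r|^2$. With high probability, all balls of radius $2c_0\log n$ have at most $n^{1/4}$ vertices.*

By Chebyshev's inequality, the fixed-radius statement extends to functions that also read i.i.d. variables on the ball.

**Fact 3.2 ([YP22, Theorem 34]).** *Suppose each depth-$t$ label is observed through an independent symmetric channel with fixed correlation $\gamma>0$. Then the posterior mean of $\sigma_o$ converges in law to $M$ as $t\to\infty$.*

**Fact 3.3 ([HHMRS26]).**

*(a) (Definition 5.5, Lemmas 5.6 and 6.2.) There are $\gamma_0>0$ and symmetric operators $Q_s=K_s+\varrho_n\ell_s\langle\ell_s,\cdot\rangle$ determined by $G$, with the following properties.*

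- *For some $R=R(s)$, row $v$ of $K_s$ is supported on $B_R(v)$. That row and $(\ell_s)_v$ are polynomially bounded functions of the unlabeled ball $B_R(v)$.*
- *The scalar $\varrho_n$ converges in probability to a constant.*
- *For large $s$, $Q_s$ has exactly one negative eigenvalue with high probability, and $\|(Q_s+\gamma_0I)w^{(s)}\|_2$ is negligible.*

*(b) (Theorem 4.2 and Lemma 5.3.) For every $\varepsilon>0$ there are $\varepsilon'>0$ and a linear-time procedure such that, for large $s$ and with high probability, every vector within $\varepsilon'$ of $\pm w^{(s)}$ is mapped to a labeling of expected overlap at least $\mathrm{OPT}-\varepsilon$. The procedure lifts its input to directed edges, normalizes it, rounds the entries independently, and runs constantly many rounds of BP.*

## 4 Boosting and the second eigenvector

In this section we show that correlation with the eigenvector can be boosted, and that a locally random labeling provides none.

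**Theorem 4.1.** *(a) For all $b,\varepsilon>0$ and all large $s$, there is a booster that, with high probability, maps every $z\in[-1,1]^n$ with $|\langle z,\sigma^{(s)}\rangle|\ge b$ to overlap at least $\mathrm{OPT}-\varepsilon$. It is the expected output of a linear-time randomized algorithm.*

*(b) Let $x$ be locally random, and allow it to depend on $\sigma^\star$. For every $r$, $\sup_{z\in\mathcal Y_r(x)}|\langle z,\sigma^{(s)}\rangle|$ is negligible.*

Define
$$\Delta=\inf_\psi\mathbb E\,|M-\psi(\deg o)\,W|,$$
where $\psi$ ranges over bounded functions. We also write $\psi$ for the vector $(\psi(\deg v))_v$, and multiply vectors entrywise.

**Proposition 4.2.** *We have $\mathrm{CRIT}\le\Delta<\mathrm{OPT}$. Every booster applied to a locally random estimator has overlap at most $\Delta+o(1)$ with high probability.*

We state two lemmas, derive these results from them, and then prove the lemmas.

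**Lemma 4.3 (A local projector).** *For every $\varepsilon>0$ and all large $s$, there are a polynomial $p$ and an operator $Q'=K'+\varrho_n\ell'\langle\ell',\cdot\rangle$ such that $\Pi=p(Q')$ is, with high probability, within $\varepsilon$ in operator norm of the projection onto $w^{(s)}$. Here $K'$ and $\ell'$ are local as in Fact 3.3(a), and have bounded absolute row sums and bounded entries respectively.*

**Lemma 4.4 (Overlap is correlation with the posterior mean).** *If $y\in[-1,1]^n$ is computed from $G$ and independent randomness, then $\langle y,\sigma^\star-m^{(t)}\rangle\to0$ in probability for every $t\ge1$.*

*Proof of Theorem 4.1.* With high probability $\|\sigma^{(s)}\|_2\le2/\sqrt\alpha$.

For (a), this gives $|\langle z,w^{(s)}\rangle|\ge b\sqrt\alpha/2$. If $\Pi$ is accurate enough, then $\Pi z/\|\Pi z\|_2$ is within $\varepsilon'$ of $\pm w^{(s)}$. Apply Fact 3.3(b), and output the expectation over the rounding. Each output is determined by a ball of constant radius and finitely many global scalars, so this is a booster. Rounded outputs at distant vertices are independent, so taking the expectation changes the overlap by $o(1)$.

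For (b), let $z_\tau$ be the indicator of a type $\tau$. Then $\langle z_\tau,\Pi z_\tau\rangle$ is a polynomial in $\varrho_n$ and in the numbers $\langle u,K'^ju'\rangle$ with $u,u'\in\{z_\tau,\ell'\}$. These numbers are averages of bounded local functions of $(G,x)$. So $\langle z_\tau,\Pi z_\tau\rangle$ has the same limit for every locally random $x$.

If $x$ consists of fresh coins, then $\langle z_\tau,\sigma^{(s)}\rangle\to0$ by Fact 3.1 and symmetry. The common limit is therefore at most $\varepsilon$. Hence $\langle z_\tau,w^{(s)}\rangle^2\le2\varepsilon+o(1)$ for every locally random $x$.

Finally, let $\mathcal L$ be a finite set of types covering all but a fraction $\eta$ of the vertices. Every $z\in\mathcal Y_r(x)$ satisfies
$$|\langle z,\sigma^{(s)}\rangle|\le\sum_{\tau\in\mathcal L}|\langle z_\tau,\sigma^{(s)}\rangle|+2\sqrt{\eta/\alpha}.$$
The sum is negligible, and $\eta$ can be made arbitrarily small. ∎

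*Proof of Proposition 4.2.* Condition on $\deg o=k$ and let $k\to\infty$. By (1) and the law of large numbers, $\sigma_oM$ and $\frac dk\sigma_oW$ both tend to $1$ in $L^1$. So $\psi=\frac dk\mathbf 1_{\{k\}}$, for one large $k$, shows that $\Delta<\mathbb E|M|$.

For $y$ as in Lemma 4.4, that lemma and Fact 3.1 give, with high probability,
$$\mathrm{ov}(y)\le\mathbb E|M_t-\psi(\deg o)W_s|+|\langle\psi y,\sigma^{(s)}\rangle|+o(1).\tag{3}$$
For a suitable $\psi$ and all large $s,t$, the first term is as close to $\Delta$ as we like.

If $y$ is boosted from a locally random estimator, the second term is negligible by Theorem 4.1(b). If instead $\mathrm{ov}(y)\ge a>\Delta$, the second term is bounded below by a positive constant. Theorem 4.1(a), applied to $\psi y/\sup|\psi|$, then shows that $a$ is sufficient. ∎

### 4.1 Proofs of the lemmas

*Proof of Lemma 4.3.* Fix a small $\eta$ and a large $s$, and write $Q=Q_s$ and $w=w^{(s)}$. Expanding $w$ in an eigenbasis shows that the negative eigenvalue of $Q$ is $-\gamma_0+O(\eta)$, and that its unit eigenvector $u$ has $\langle u,w\rangle^2\ge1-O(\eta)$.

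Let $P$ set to zero the coordinates within distance $R$ of a vertex of degree above $k$, and let $Q'=PQP$. Then $Q'$ has the stated form, and $\|Q'\|\le C=C(k,s)$ with high probability. By Fact 3.1 and dominated convergence, $|\langle w,(Q-Q')w\rangle|\le\eta$ with high probability once $k$ is large.

By interlacing, $Q'$ then has exactly one negative eigenvalue, equal to $-\gamma_0+O(\eta)$. Its unit eigenvector $u'=Pu'$ satisfies $\langle u',Qu'\rangle=-\gamma_0+O(\eta)$, which forces $\langle u,u'\rangle^2\ge1-O(\eta)$.

Choose $p$ within $\eta$ of $1$ on $[-2\gamma_0,-\gamma_0/2]$ and within $\eta$ of $0$ on $[0,C]$. Then $p(Q')$ is within $O(\sqrt\eta)$ of the projection onto $w$. ∎

*Proof of Lemma 4.4.* We use the approximate Markov property from [MNS15]. The posterior of the labels is proportional to
$$\prod_{uv\in E}(1+\lambda\sigma_u\sigma_v)\cdot\exp\Bigl(J_n\sum_{uv\in E}\sigma_u\sigma_v-\tfrac{J_n}2\bigl(\textstyle\sum_v\sigma_v\bigr)^2\Bigr),\qquad J_n=O(1/n).$$
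Since $\sum_v\sigma^\star_v=o(n)$, relabeling a ball of bounded size changes the exponential by a factor $1+o(1)$. So for a uniformly random $v$, the mean of $\sigma^\star_v$ given $G$ and the labels outside $B_{t-1}(v)$ is $m_v^{(t)}+o(1)$ in probability.

If $\mathrm{dist}(u,v)>2t$, these data and the randomness of $y$ determine $y_uy_v(\sigma_u^\star-m_u^{(t)})$. Almost all pairs are this far apart. Expanding the square gives $\mathbb E\langle y,\sigma^\star-m^{(t)}\rangle^2\to0$. ∎

## 5 Locally random estimators

We reduce lower bounds to constructions on the tree, and then prove Theorem 1.1.

Let $\zeta$ be a second broadcast process on $T$, independent of $\sigma$ given $T$, with parameter
$$\nu=-\frac{\operatorname{sign}\lambda}{2\sqrt d}.$$
A *factor* assigns signs $x_v$ by applying one measurable, isomorphism-invariant rule at every vertex. The rule reads $T,\sigma,\zeta$ and private i.i.d. variables on the vertices and directed edges. A factor is *fair* if, given $T$, its signs are independent and uniform. Its *value* is
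$$\mathrm{val}(x)=\mathbb E\,\bigl|\mathbb E[M\mid T,x]\bigr|\ \ge\ |\mathbb E[x_oM]|.$$

**Lemma 5.1 (From the tree to the graph).** *For every fair factor $x$ there is a locally random estimator $\hat x$ with $\mathrm{ov}(\hat x)\to|\mathbb E[x_oM]|$ in probability. For every $r$, with high probability all $y\in\mathcal Y_r(\hat x)$ have $\mathrm{ov}(y)\le\mathrm{val}(x)+o(1)$. Moreover, $\mathrm{CRIT}\ge\mathrm{val}(x)$ and $\mathbb E[W\mid T,x]=0$.*

All our factors have the following form. The tree $T$ determines disjoint finite subtrees called *cores*, each with a *center*. The *branches* of a core are the components left when it is removed, and every core has at least one. Each center $v$ has a *bias* $g_v\in[-1,1]$, and $g_v=0$ at other vertices. The signs $x_v$ are drawn independently with means $g_v$.

**Lemma 5.2 (Peeling).** *Suppose that for every center $v$ and every branch $B$ of its core,*
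$$\mathbb E[g_v\mid T,(\sigma_u,g_u)_{u\in B}]=0.\tag{4}$$
*Then $x$ is fair. Moreover, for finite $I$, $\mathbb E[\sigma_w\prod_{v\in I}x_v\mid T]=0$ unless $I$ is a single center whose core contains $w$.*

*Proof.* We may replace each $x_v$ by $g_v$ and assume that $I$ is a nonempty set of centers. Take the center in $I$ whose core is farthest from $w$. Outside the excepted case, this core does not contain $w$, and all other cores of $I$ lie in the branch containing $w$. So (4) makes the expectation vanish, with or without the factor $\sigma_w$. Also $\mathbb E[g_v\mid T]=0$ by (4). Thus all nonempty products of signs have mean zero given $T$. ∎

*Proof of Theorem 1.1.* The cores are the single vertices of degree $3$ that have no neighbor of degree $3$. If the neighbors of such a vertex $v$ have labels $\sigma_1,\sigma_2,\sigma_3$, put
$$g_v=\frac{(1-\lambda^2)\,\sigma_1\sigma_2\sigma_3}{1+\lambda^2(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)}\in[-1,1].$$
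The denominator is the density of the three labeled branches with respect to the law $\mathbb E_0$ under which they are independent with uniform root labels. So $g_v$ has mean zero given the labels in any one branch. Those labels determine the biases in that branch, and (4) holds.

Suppose $o$ is a center, with incoming messages $h_1,h_2,h_3$. Then
$$\mathbb E[g_oM\mid T]=(1-\lambda^2)\,\mathbb E_0\Bigl[\prod_i\tanh h_i\cdot\tanh\sum_if(h_i)\Bigr].$$
Condition on $b_i=|f(h_i)|>0$, and average over the three independent uniform signs. With $b=b_1+b_2+b_3$ and $t_i=\tanh(b-2b_i)$, the average is $\frac14\operatorname{sign}(\lambda)\prod_i|\tanh h_i|$ times
$$\tanh b-t_1-t_2-t_3=-\frac{(t_1+t_2)(t_1+t_3)(t_2+t_3)}{1+t_1t_2+t_1t_3+t_2t_3}<0.$$
The identity is the addition formula for $\tanh$. The sign holds because $(b-2b_1)+(b-2b_2)=2b_3>0$, and likewise for the other pairs.

With positive probability, $o$ has three neighbors of degree $2$ and all $b_i>0$. Hence $\mathbb E[x_oM]\ne0$. Lemma 5.1 and Proposition 4.2 give the statement for boosters, and also $\mathrm{CRIT}>0$.

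We turn to logarithmic radius. Here the estimator of Lemma 5.1 simply applies the above rule to a posterior sample $\sigma'$. Let $s=\lfloor c_0\log n\rfloor$ and $\tilde\sigma_v=\mu^s\sum_{\mathrm{dist}(u,v)=s}\sigma'_u$. Let $y$ be the output of a fixed rule of radius at most $s-3$.

On the tree, $y_o$ is a combination of products of signs within distance $s-3$, with coefficients depending on $T$. So $\mathbb E[\psi(\deg o)y_oW_s]=0$ by Lemma 5.2. By the bound on ball sizes in Fact 3.1, the variance of $\langle\psi y,\tilde\sigma\rangle$ over the estimator's coins is $O(n^{-1/4})$. The logarithmic-radius local law then gives $\langle\psi y,\tilde\sigma\rangle\to0$. It also gives
$$\|m^{(t)}(\sigma')-\psi\tilde\sigma\|_1\to\mathbb E|M_t-\psi(\deg o)W|.$$
By Lemma 4.4 and Lemma 5.4 below, $\mathrm{ov}(y)-|\langle y,m^{(t)}(\sigma')\rangle|$ is negligible. So $\mathrm{ov}(y)\le\Delta+o(1)$. ∎

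### 5.1 From the tree to the graph

We need to realize $\zeta$ on $G$, and to compare a posterior sample with the true labels.

**Lemma 5.3.** *One can choose $\zeta\in\{\pm1\}^n$ as a function of $(\sigma^\star,G)$ so that the empirical law of the balls of $(G,\sigma^\star,\zeta)$ converges in probability to that of $(T,\sigma,\zeta)$.*

*Proof.* We use a second moment argument in the style of [MNS15]. Let $\mathbb P$ be the law of $(\sigma^\star,G)$. Let $\mathbb Q$ be its law when we also draw a uniform $\zeta$ and multiply each edge probability $p_{uv}$ by $1+\nu\zeta_u\zeta_v$. This is a four-community block model, so the planted $\zeta$ has the desired local limit [BLM15, Proposition 36].

Let $\omega$ be the entrywise product of two independent copies of $\zeta$. Since $d\nu^2=1/4$,
$$\mathbb E_{\mathbb P}\Bigl(\frac{d\mathbb Q}{d\mathbb P}\Bigr)^2=\mathbb E\prod_{u<v}\Bigl(1+\frac{p_{uv}\nu^2\omega_u\omega_v}{1-p_{uv}}\Bigr)\le C\,\mathbb E\exp\frac{(\sum_v\omega_v)^2+(\sum_v\sigma_v^\star\omega_v)^2}{8n}\le\sqrt2\,C.$$
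The last step uses Cauchy–Schwarz and subgaussianity.

Fix a finite list of types. Let $D$ be the minimum over $\zeta$ of the total error in their frequencies. We have $\mathbb Q(D\le\varepsilon)\to1$, so $\mathbb P(D\le\varepsilon)$ is bounded away from $0$.

Changing an edge affects a listed type only at vertices joined to that edge by a short path of bounded-degree vertices. So it changes $D$ by $O(1/n)$, and changing a label or mark at $v$ changes $D$ by $O((1+\deg v)/n)$. The Efron–Stein inequality gives $\operatorname{Var}_{\mathbb P}D=O(1/n)$. Hence $D\to0$ in probability. Now let the list grow slowly with $n$. ∎

**Lemma 5.4.** *If $\sigma'$ is drawn from the posterior given $G$, then $\min_\pm\|m^{(t)}(\sigma^\star)\mp m^{(t)}(\sigma')\|_1$ is negligible as $t\to\infty$.*

*Proof.* The pair $(\sigma',G)$ also has the block model law, and $\Pi$ in Lemma 4.3 depends only on $G$. The norms of $\sigma^{(s)}$ and $\sigma'^{(s)}$ have the same limit. So $\min_\pm\|\sigma^{(s)}\mp\sigma'^{(s)}\|_2$ is negligible.

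Next we show that $M$ is a measurable function of $T$ and $(W_v)_v$, by the rounding argument of [HHMRS26]. The identities $W_v=W_{v\to u}+\mu W_{u\to v}$ determine the edge variables from the vertex variables, because $\mu^2\ne1$.

At each depth-$t$ vertex $u$ with parent $v$, draw a sign whose mean is $W_{u\to v}/K$ clipped to $[-1,1]$. For large $K$, these signs are observations as in Fact 3.2. The resulting posterior mean is a conditional expectation of $M$, and its second moment tends to $\mathbb EM^2$. So it converges to $M$ in $L^2$. Averaging over the rounding proves measurability.

Thus $M$ is within $\varepsilon$ in $L^1$ of $F(T,(W_v)_v)$ for some bounded local function $F$ that is odd and Lipschitz in $(W_v)_v$ and vanishes when a nearby degree is large. By Fact 3.1, for large $s$ and $t$, with high probability $\|m^{(t)}(\sigma^\star)-F(\sigma^{(s)})\|_1\le2\varepsilon$. The same holds for $\sigma'$. Since $F$ acts on vectors as an odd $\ell_1$-Lipschitz map, the claim follows. ∎

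*Proof of Lemma 5.1.* Draw $\sigma'$ from the posterior, choose $\zeta$ for $(\sigma',G)$ by Lemma 5.3, and add i.i.d. variables. Approximate the rule defining $x$ by rules of finite radius, and apply these on $G$ with the radius growing slowly enough. This gives an estimator $\hat x$ such that $(G,\sigma',\hat x)$ converges locally in probability to $(T,\sigma,x)$. In particular, $\hat x$ is locally random.

By Lemmas 4.4 and 5.4, every fixed bounded local rule $F$ satisfies
$$\mathrm{ov}(F(\hat x))\to|\mathbb E[F(x)_oM]|.$$
Summing over indicators of types gives the bound on $\mathcal Y_r(\hat x)$.

Now let $F$ be the sign of the conditional mean of $M$ given the $x$-labeled ball of a large radius. Then $F(\hat x)$ is an estimator with overlap arbitrarily close to $\mathrm{val}(x)$. Boosting it is a way of boosting $\hat x$, so by Proposition 4.2 it cannot be boosted beyond $\Delta<\mathrm{OPT}$. Hence $\mathrm{CRIT}\ge\mathrm{val}(x)$.

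Finally, $\langle z_\tau,\sigma'^{(s)}\rangle\to\mathbb E[\mathbf 1_\tau W_s]$ for each type $\tau$. Theorem 4.1(b), applied to $(\sigma',G)$, gives $\mathbb E[\mathbf 1_\tau W]=0$. ∎

## 6 The sharp constant at large signal-to-noise ratio

In this section $\kappa\to\infty$ with $|\lambda|\le\lambda_0<1$, and $a_*=\sqrt{2(1-\lambda^2)/(\pi\kappa)}$. Since $\mathrm{val}(x)\le\mathrm{CRIT}\le\Delta$, the next theorem implies Theorem 1.2(b).

**Theorem 6.1.** *We have $\Delta\le(1+o(1))a_*$. For every fixed $\theta\in(0,1)$ there is a fair factor with*
$$|\mathbb E[x_oM]|=(\theta+o(1))a_*\qquad\text{and}\qquad\mathrm{val}(x)\le|\mathbb E[x_oM]|+2/\kappa.$$

*Proof.* **Upper bound.** Take $\psi(k)=d/k$ for $k\ge1$. Given $\deg o=k$,
$$\psi(k)W-\sigma_o=\frac1{k\lambda}\sum_{u\sim o}(\sigma_u-\lambda\sigma_o)+\frac1{k\lambda}\sum_{u\sim o}(W_{u\to o}-\sigma_u).$$
For $k\ge d/2$, the central limit theorem shows that the first term has $L^1$ norm $(1+o(1))\sqrt{2(1-\lambda^2)/(\pi k\lambda^2)}$. The second has $L^2$ norm $(k\lambda^2(\kappa-1))^{-1/2}=O(1/\kappa)$. Degrees below $d/2$ contribute $O(\sqrt d\,e^{-\Omega(d)})$. Average over $k$, and use (2) to replace $\sigma_o$ by $M$.

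**Messages.** Since $\lambda$ and $\nu$ have opposite signs, we can choose $p_1,p_2>0$ with $p_1+p_2=1$ and
$$\frac{p_1^2(1-\lambda^2)}\lambda+\frac{p_2^2(1-\nu^2)}\nu=0.\tag{5}$$
Then $p_2=O(\kappa^{-1/4})$. Independently for each directed edge, let $\chi_{u\to v}$ equal $\sigma_u$ with probability $p_1$, and $\zeta_u$ otherwise. Put
$$R_{u\to v}=\frac{p_1}\lambda\sigma_v+\frac{p_2}\nu\zeta_v-\chi_{u\to v}.$$
Given $(\sigma_u,\zeta_u)$, this variable has mean zero, and its covariance with $\chi_{v\to u}$ is the left side of (5). Because $\chi_{v\to u}$ takes only two values,
$$\mathbb E[R_{u\to v}\mid\sigma_u,\zeta_u,\chi_{v\to u}]=0.\tag{6}$$

**Biases.** Each vertex $v$ of degree $k\ge d/2$ is a core. Write $\mathbb E_v$ for expectation given $T,\sigma_v,\zeta_v$. Under $\mathbb E_v$ the incoming messages are i.i.d. with mean $e_v=p_1\lambda\sigma_v+p_2\nu\zeta_v$. Let $N_v=\sum_{u\sim v}(\chi_{u\to v}-e_v)$ and $\gamma_k=\theta\sqrt{2/(\pi k(1-\lambda^2))}$, and define
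$$g_v=\gamma_k\Bigl(\frac{p_1}\lambda\sigma_v+\frac{p_2}\nu\zeta_v-e_v\Bigr)-\frac{\gamma_kk(1-e_v^2)}{\mathbb E_v|N_v|}\bigl(\operatorname{sign}N_v-\mathbb E_v\operatorname{sign}N_v\bigr).$$
The first term is $O(\kappa^{-1/4})$. By the central limit theorem, the fraction is $\theta+o(1)$ and $\mathbb E_v\operatorname{sign}N_v=o(1)$. So $|g_v|\le1$ for large $\kappa$.

By symmetry, the covariance of $\operatorname{sign}N_v$ with one incoming message is $\mathbb E_v|N_v|/k$. It follows that
$$\mathbb E_v[g_v\mid\chi_{u\to v}]=\gamma_kR_{u\to v}.$$
The biases in the branch through $u$ depend only on $T$, on variables inside that branch, and on $\chi_{v\to u}$. The Markov property and (6) therefore give (4).

**Value.** By Lemma 5.2, $x$ is fair, and when $\deg o=k\ge d/2$,
$$\mathbb E[\sigma_o\mid T,x]=\mathbb E[\sigma_og_o\mid T]\,x_o=\frac{\gamma_kp_1(1-\lambda^2)}\lambda\,x_o.$$
For smaller degrees this conditional mean is zero. Hence $\mathbb E|\mathbb E[\sigma_o\mid T,x]|=|\mathbb E[x_o\sigma_o]|=(\theta+o(1))a_*$. By (2), replacing $\sigma_o$ by $M$ changes each of these two quantities by at most $1/\kappa$. ∎

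### 6.1 Edge splitting under corruptions

Call an algorithm *robust* if, for some $\eta>0$, its expected overlap under the worst edit of $\eta n$ edges stays bounded away from zero.

**Corollary 6.2.** *Let $|\lambda|\le\lambda_0<1$ and let $\kappa$ be large enough. There are a robust, nearly-linear-time weak recovery algorithm $\mathcal A$ for $\mathrm{SBM}(n,d/2,\lambda)$ and an adversary editing $o(n)$ edges of $G\sim\mathrm{SBM}(n,d,\lambda)$ with the following property. Split the edges of the corrupted graph by fair coins, and run $\mathcal A$ on the first half, keeping the vertex names. Then every booster, even one that sees both halves, has expected overlap $O(\kappa^{-1/2})$.*

*Proof.* Let $\hat x$ be the estimator given by Theorem 6.1 and Lemma 5.1 with $\theta=1/2$. The adversary computes $\hat x$ and cuts it into blocks of $\lfloor\frac12\log_2n\rfloor$ bits. Each block is assigned $\lceil\log\log n\rceil$ fixed carrier vertices outside the first $\sqrt n$ vertices. The adversary isolates each carrier and joins it to the vertex whose name is its block. This takes $o(n)$ edits. After the split, the carriers spell out a labeling $z$ that agrees with $\hat x$ on all but $o(n)$ coordinates.

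On any input, $\mathcal A$ decodes a labeling $z$ in this way, filling unreadable blocks with $+1$. It also computes the estimate $\hat\sigma$ of [HHMRS26, Theorem 1.1], whose expected worst-case overlap is at least $1-3/\kappa$ by (2). It outputs $z$ if $|\langle z,\hat\sigma\rangle|\ge4/\kappa$, and $\hat\sigma$ otherwise. In both cases the overlap is at least $4/\kappa-(1-\mathrm{ov}(\hat\sigma))$, so $\mathcal A$ is robust.

Under our adversary, $\mathrm{ov}(z)=\Theta(\kappa^{-1/2})$. By Markov's inequality, $z$ is accepted except with probability $O(\kappa^{-1/2})$. In that case all but $o(n)$ balls are the same as in $(G,\hat x)$, with the split as edge marks. Lemma 5.1 bounds the boosted overlap by $\mathrm{val}(x)+o(1)$. ∎

## 7 The critical overlap near the threshold

Fix $d>1$ and let $\delta=\kappa-1\downarrow0$. All constants in this section depend only on $d$. Note that $\lambda^2\to1/d$ and $\mu=\lambda+O(\delta)$.

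**Theorem 7.1.** *We have $\mathrm{OPT}=\Theta(\sqrt\delta)$ and $\Delta=O(\delta)$, and some fair factor has value $\Omega(\delta)$.*

This implies Theorem 1.2(a). The first two claims follow from moment estimates.

### 7.1 Moment estimates

Expansions of this kind are standard near the threshold; see, for example, [Sly11]. We include a proof because we need the error term.

**Lemma 7.2.** *We have $\mathbb EM^2=\delta+O(\delta^2)$, $\mathbb Eh^{2j}=O(\delta^j)$ for $j\le3$, and $\mathbb EW^4=O(\delta^{-2})$. Both $\|M-\alpha W\|_2$ and $\|h-\alpha W\|_2$ are $O(\delta)$.*

*Proof.* By (1), $\sigma_oh$ is a sum of $\mathrm{Poi}(d)$ i.i.d. bounded terms $Y=\sigma_of(h_1)$. Both $\sigma_oh$ and $Y$ are half log-likelihood ratios of symmetric channels. So $\mathbb E\phi(Y)=\mathbb E[\phi(Y)\tanh Y]$ for odd $\phi$, and $\mathbb Ee^{-Y}=\mathbb E\operatorname{sech}Y$. The same holds for $\sigma_oh$. Computing $\mathbb Ee^{-\sigma_oh}$ gives
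$$-\log\mathbb E\sqrt{1-M^2}=d\,\mathbb E\bigl[1-\sqrt{1-\lambda^2M^2}\bigr].\tag{7}$$

Let $q=\mathbb EM^2$ and $b=1-\mathbb E\sqrt{1-M^2}$. The left side of (7) is at least $b+b^2/2$, and by convexity the right side is at most $\kappa b$. Together with (2), this gives $\alpha\le q\le2b\le4\delta$.

The cumulants of $\sigma_oh$ are $c_j=d\,\mathbb EY^j$. Since $|Y|\le C|\tanh h_1|$ and $|Y|\le|\lambda h_1|$, they satisfy
$$c_2=O(\delta),\quad c_4\le\kappa\lambda^2\,\mathbb Eh^4,\quad c_6\le\kappa\lambda^4\,\mathbb Eh^6,\quad0\le c_{2j-1}\le c_{2j}.$$
The moment–cumulant formula gives $\mathbb Eh^4=(1+O(\delta))c_4+3c_2^2+O(\delta^3)$. As $\kappa\lambda^2\to1/d<1$, we get $\mathbb Eh^4=O(\delta^2)$. In turn $\mathbb Eh^6=(1+O(\delta))c_6+O(\delta^3)$, so $\mathbb Eh^6=O(\delta^3)$.

Now $c_2=q+O(\delta^2)$ and $c_4=\lambda^2\,\mathbb EM^4+O(\delta^3)$. Hence $(1-\lambda^2)\mathbb EM^4=3q^2+O(\delta^3)$. Expanding (7) gives
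$$4\delta q=q^2+(1-\lambda^2)\mathbb EM^4+O(\delta^3)=4q^2+O(\delta^3).$$
So $q=\delta+O(\delta^2)$. The two norm bounds follow from (2) and $|h-M|\le|h|^3$.

Finally, the first four cumulants of $\sigma_oW$ are $1$, $1/\delta$, $\mu^2\,\mathbb E(\sigma_oW)^3$ and $\mu^2\,\mathbb EW^4/\kappa$. Since $\mu^2\le1/d$, we get $\mathbb EW^4\le C(\delta^{-2}+(\mathbb EW^4)^{3/4})$. ∎

Taking $\psi\equiv\alpha$ gives $\Delta=O(\delta)$. The second and fourth moments of $M$ give $\mathbb E|M|=\Theta(\sqrt\delta)$.

### 7.2 Smoothed linear messages

Put independent standard Gaussians $\xi$ on the directed edges. Let $X_{u\to v}=\sqrt\delta\,W_{u\to v}$ and
$$S_{u\to v}=X_{u\to v}+\sqrt\delta\sum_w\mu^{\mathrm{dist}(w,u)}\xi_{w\to w'}.$$
Here $w$ ranges over the side of $u$, and $w'$ is the next vertex toward $v$. These messages obey the linear recursion
$$S_{u\to v}=\mu\sum_{w\sim u,\,w\ne v}S_{w\to u}+\sqrt\delta\,\xi_{u\to v}.\tag{8}$$

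Consider one branch, which is a broadcast tree $(T,\sigma)$ with generation sizes $Z_j$. Given the labeled branch, its message $S$ is Gaussian with mean $X$ and variance $V=\delta\sum_j\kappa^{-j}Z_j/d^j$. Let $p(s)$ be the density of $S$ given $T$ and the root label.

Call $T$ *regular* if $V\in[1/K,K]$ and $\Pr(|X|\le K\mid T)\ge1/2$. On regular trees, $p$ is bounded above and below on $[-1,1]$ by positive constants depending on $K$. Fix a smooth even probability density $\varphi$ supported in $[-1,1]$, and set
$$\rho=\Pr(T\text{ regular}),\qquad\beta=\mathbb E\Bigl[\mathbf 1_{\text{regular}}\,\frac{\varphi'(S)}{p(S)}\,h\Bigm|\sigma_o\Bigr].$$
By symmetry, $\beta$ does not depend on $\sigma_o$.

**Lemma 7.3.** *For a large constant $K$ and all small $\delta$, $\rho=\Omega(1)$ and $-\beta=\Theta(\sqrt\delta)$.*

*Proof.* Since $\varphi'/p$ is bounded, $|\beta|=O(\sqrt\delta)$. By Lemma 7.2, replacing $h$ with $\alpha W=\sqrt\delta X/\kappa$ changes $\beta$ by $O(\delta)$.

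Condition on a regular $T$ and on $\sigma_o$. The derivative of $\mathbb E[X\mid S=s]$ is $\operatorname{Var}(X\mid S=s)/V$, so integration by parts gives
$$\mathbb E\Bigl[\frac{\varphi'(S)}{p(S)}X\Bigr]=-\frac1V\int\varphi(s)\operatorname{Var}(X\mid S=s)\,ds.$$
Let $X'$ be a conditionally independent copy of $X$. For $|s|\le1$, Bayes' rule gives
$$\operatorname{Var}(X\mid S=s)\ge c_K\,\mathbb E\bigl[(X-X')^2\mathbf 1_{|X|,|X'|\le K}\bigr].$$

Now remove the conditioning. Let $Z_\infty=\lim Z_j/d^j$, which is square integrable and almost surely positive on infinite trees [AN72]. We have $\mathbb E(X-X')^2=2\delta(\mathbb EW^2-\mathbb EZ_\infty^2)\to2$ and $\mathbb E(X-X')^4=O(1)$. On finite trees, $X=X'=0$.

Since $V\to Z_\infty$ almost surely and $\mathbb EX^2=\kappa$, the probability that $T$ is infinite and either irregular or has $\max(|X|,|X'|)>K$ is small for large $K$, uniformly for small $\delta$. By Cauchy–Schwarz,
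$$\mathbb E\bigl[\mathbf 1_{\text{regular}}(X-X')^2\mathbf 1_{|X|,|X'|\le K}\bigr]\ge1.$$
This proves the bound on $\beta$. With the fourth moment bound, it also gives $\rho=\Omega(1)$. ∎

### 7.3 The factor

Consider a depth-two tree whose root has three children $u_1,u_2,u_3$, which have four, three and three children respectively. Give its $14$ vertices distinct marks. Mark the vertices of $T$ uniformly from these $14$ marks, and call $v$ a center if $B_2(v)$ is this marked tree. Its core is $\{v,u_1,u_2,u_3\}$. Two centers are at distance at least $3$, so cores are disjoint.

A core has ten branches. One branch at $u_1$ is the *output branch*. The other nine form an array, with branch $(i,l)$ attached to $u_i$ for $i,l\in\{1,2,3\}$. Write $S_{il}$, $h_{il}$ and $p_{il}$ for its messages into the core and its density.

For each column $l$, let $a^{(l)}\in\mathbb R^3$ have entry $1+\mu^2$ in position $l$ and $-\mu^2$ in the other two. Define
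$$g^{(l)}=\frac{(\partial_{a^{(l)}}\varphi^{\otimes3})(S_{1l},S_{2l},S_{3l})}{\prod_ip_{il}(S_{il})}$$
if the three branches of the column are regular, and $g^{(l)}=0$ otherwise. The bias is $g_v=c_*g^{(1)}g^{(2)}g^{(3)}$, where $c_*>0$ is a constant small enough that $|g_v|\le1$.

**Lemma 7.4.** *This factor is fair.*

*Proof.* Let $B$ be a branch attached to $u_i$. Choose a column $l\ne i$ that does not contain $B$. By (8), the three messages of column $l$ affect the message from $u_i$ into $B$ only through
$$\Lambda=S_{il}+\mu^2\sum_{i'\ne i}S_{i'l}.$$
This linear form vanishes at $a^{(l)}$.

Condition on $T$, on all labels except those strictly below the roots of the three branches of column $l$, and on all Gaussians that do not enter $S_{1l},S_{2l},S_{3l}$. These three messages are then independent with densities $p_{1l},p_{2l},p_{3l}$. The other two factors of $g_v$ and the labels in $B$ are fixed, and the biases in $B$ are functions of $\Lambda$.

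If the column is regular, then for every bounded $\Psi$,
$$\mathbb E[g^{(l)}\Psi(\Lambda)]=\int\partial_{a^{(l)}}\varphi^{\otimes3}(s)\,\Psi(\Lambda(s))\,ds=0,$$
because $\Psi\circ\Lambda$ is constant in direction $a^{(l)}$. Otherwise $g^{(l)}=0$. This proves (4). ∎

For a center $v$, let $O_j(v)$ be generation $j$ of its output branch. For other vertices, let $O_j(v)=\emptyset$.

**Lemma 7.5.** *There is $c>0$ such that for all $j\le c/\delta$,*
$$\mu^j\,\mathbb E\Bigl[x_o\sum_{w\in O_j(o)}M_w\Bigr]\ge c\,\delta^{3/2}.$$

*Proof.* Condition on $o$ being a center, which has constant probability. Let $z$ be the root of the output branch. The BP message from $u_1$ to $z$ is
$$H=A_1+f\bigl(f(A_2)+f(A_3)\bigr),\qquad A_i=\sum_lf(h_{il}).$$

Let $m_w$ and $C_w$ be the posterior mean of $\sigma_w$ and its posterior covariance with $\sigma_z$, computed from the output branch alone. The message $H$ reweights that posterior by $1+\lambda\sigma_z\tanh H$. Hence
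$$M_w=m_w+C_w\,\Theta(H),\qquad\Theta(H)=\frac{\lambda\tanh H}{1+m_z\lambda\tanh H}.\tag{9}$$

*The cubic term.* Condition further on the labeled output branch and on the labels of $B_2(o)$. The nine other branches are independent. Each $g^{(l)}$ has mean zero, and $\mathbb E[g^{(l)}h_{il}]=\rho^2\beta\,a^{(l)}_i$.

Expand $\Theta(H)$ to third order in the nine variables $h_{il}$. Its fourth derivatives are uniformly bounded, so by Lemma 7.2 the remainder contributes $O(\delta^2)$. A monomial that misses a column contributes zero. Therefore
$$\mathbb E[g_o\Theta(H)]=c_*(\lambda\rho^2\beta)^3\,\partial_{a^{(1)}}\partial_{a^{(2)}}\partial_{a^{(3)}}(\Theta\circ H)(0)+O(\delta^2),$$
where the derivatives are in $(A_1,A_2,A_3)$.

Put $f_3=f'''(0)=-2\lambda(1-\lambda^2)$. Up to terms of order five,
$$H=A_1+\lambda^2(A_2+A_3)+\frac{f_3}6\bigl[\lambda(A_2^3+A_3^3)+\lambda^3(A_2+A_3)^3\bigr].$$
So at $0$ the second derivatives of $H$ vanish, $\partial_{a^{(2)}}H=\lambda^2-\mu^2=O(\delta)$, and
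$$\partial_{a^{(1)}}\partial_{a^{(2)}}\partial_{a^{(3)}}H=f_3\bigl[2\lambda\mu^4(1+\mu^2)-2\lambda^3\mu^2\bigr]=2\lambda^7f_3+O(\delta).$$
Since $\Theta'(0)=\lambda$, the chain rule and Lemma 7.3 give, uniformly in the conditioning,
$$\mathbb E[g_o\Theta(H)]=-4c_*\lambda^{12}(1-\lambda^2)\rho^6\beta^3+O(\delta^2)\ge c'\delta^{3/2}.\tag{10}$$

*Propagation.* Let $h_0,\dots,h_j$ be the messages sent toward the core by the vertices on the path from $z$ to $w$. Differentiating $m_z$ with respect to a field at $w$ gives
$$C_w=(1-\tanh^2h_0)\prod_{i=1}^jf'(h_i).$$
Each ratio $f'(h_i)/\lambda$ lies in $[0,1]$ and is at least $1-h_i^2$. Hence $C_w/\lambda^j\ge\max(0,1-\sum_ih_i^2)$.

In a Poisson tree, the expectation of a sum over generation $j$ is $d^j$ times an expectation along a distinguished path, where every path vertex has an additional $\mathrm{Poi}(d)$ children. The total message $b_i$ from these children has the law of $h$. Also $h_j=b_j$, and $|h_i|\le|b_i|+|\lambda||h_{i+1}|$ for $i<j$. So $\mathbb Eh_i^2=O(\delta)$ along the path, and
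$$\mu^j\,\mathbb E\sum_wC_w\ge1-O((j+1)\delta).$$
Every term $\mu^jC_w$ is nonnegative. Combining this with (9) and (10) proves the lemma. ∎

*Proof of Theorem 7.1.* It remains to bound the value. Let
$$L=\sqrt\delta\sum_{j\le c/\delta}\mu^j\sum_{v:\,o\in O_j(v)}x_v,\qquad\widehat M=\mathbb E[M\mid T,x].$$
Mass transport and Lemma 7.5 give $\mathbb E[L\widehat M]=\mathbb E[LM]=\Omega(\delta)$.

Given $T$, the signs are independent and uniform, so
$$\mathbb EL^4\le3\,\mathbb E\Bigl(\delta\sum_{j\le c/\delta}d^{-j}Z_{j+2}\Bigr)^2=O(1).$$
By Lemma 5.1, $\widehat M=\mathbb E[M-\alpha W\mid T,x]$, so $\|\widehat M\|_2=O(\delta)$ by Lemma 7.2. Hölder's inequality now gives
$$\Omega(\delta)\le\|L\|_4\,\|\widehat M\|_1^{1/2}\,\|\widehat M\|_2^{1/2}\le O(\sqrt\delta)\,\|\widehat M\|_1^{1/2}.$$
Hence $\mathrm{val}(x)=\|\widehat M\|_1=\Omega(\delta)$. ∎
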